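# Small-Workspace Rewriting Needs a Clock: Limits of Uniform Diffusion and Lookahead Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) show that a diffusion language model that repeatedly rewrites $O(1)$ tokens can compute all of $\mathsf{NC}^1$, and use this to motivate Lookahead Editing (LED). Their construction reads its program from the timestep embedding, an input that LED does not have. We study how far this dependence on time can be reduced.

Let $W$ be the number of rewritable tokens, and let $\Lambda$ be the total variation over time of the log transition probabilities, capped at one per step. We fix the vocabulary and assume that either the number of steps or the reciprocal of the smallest nonzero probability is at most quasi-polynomial. If $W+\log(1+\Lambda)=O(\log\log n)$, we prove that bounded-error rewriting stays in non-uniform $\mathsf{TC}^0$ at logarithmic precision, and in $\mathsf{AC}^0$ at constant precision. For $\mathsf{AC}^0$ steps this threshold is exact, and parity requires $W+\log(1+\Lambda)=\Omega(\log n)$.

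As a consequence, LED with $O(\log n)$ generated tokens and block size $O(\log\log n)$ stays in the circuit class of one forward pass. For $\mathsf{AC}^0$ networks this block size is the exact limit. The main tools are a finite-horizon perturbation bound for Markov chains that needs no mixing assumption, and small-depth circuits for absorption probabilities.

## 1 Introduction

Masked diffusion models (MDMs) write each token once, while uniform diffusion models (UDMs) may overwrite it. Zhou et al. (2026) compare the two through circuit complexity. Their Theorem 3.5 places MDMs with constant block size and $O(\log n)$ steps in $\mathsf{TC}^0$. Their Theorem 3.6 shows that a UDM with one rewritable token and polynomially many steps computes every function in $\mathsf{NC}^1$. They then propose LED, which rewrites a proposal $K$ times before each commitment.

The proof of their Theorem 3.6 uses a second resource besides rewriting. The timestep embedding at step $t$ supplies the $t$-th instruction of a branching program (Barrington, 1989). The lookahead loop of LED instead applies the same map at every step. Other expressivity results for rewriting use a much larger workspace (Yang et al., 2025; Jiang et al., 2026; Zhang et al., 2026), and Jiang et al. explicitly store a step counter in it. Can a small workspace do without the clock, perhaps by using sampling randomness, very many steps, or a smooth time embedding?

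We show that it cannot. Under assumption (H) of Section 2, the relevant resource is $W+\log(1+\Lambda)$.

- If it is $O(\log\log n)$, rewriting adds nothing to $\mathsf{AC}^0$ or $\mathsf{TC}^0$ steps (Theorem 3.3).
- For $\mathsf{AC}^0$ steps, every larger budget escapes $\mathsf{AC}^0$. Budgets of order $\log n$ are necessary and sufficient to cover $\mathsf{NC}^1$ (Theorems 3.4 and 3.5).
- For LED with $\mathsf{AC}^0$ networks and $O(\log n)$ generated tokens, lookahead can escape $\mathsf{AC}^0$ exactly when the block size is not $O(\log\log n)$ (Theorem 4.1).

The closest earlier upper bound we know is that powering a matrix of constant dimension is in $\mathsf{TC}^0$ (Mereghetti and Palano, 2000). This covers $W=O(1)$ and $\Lambda=0$ with polynomially many steps. Liu (2025) conjectured informally that finite-state diffusion is limited to $\mathsf{TC}^0$ whatever the network. Theorem 3.3 proves such a statement for small workspaces and slow clocks.

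The difficulty comes from sampling. A chain with few states can mix extremely slowly, and tiny changes in its transition matrix can accumulate over many steps. We bound this accumulation by a polynomial in the number of states times the logarithm of the horizon.

## 2 Preliminary

### 2.1 Diffusion Language Models

Fix a vocabulary $\mathcal V$ with at least two tokens. A *rewriter* has a workspace of $1\le W=O(\log n)$ tokens, and hence $N=|\mathcal V|^W$ states. On a prompt $x\in\{0,1\}^n$ it starts from a fixed state and applies stochastic matrices $P_{x,1},\dots,P_{x,T}$. Its answer is a function of the final state. It computes $f$ if, for every $x$, the answer is $f(x)$ with probability at least $2/3$.

Let $\mathcal C\in\{\mathsf{AC}^0,\mathsf{TC}^0\}$. In a *$\mathcal C$-rewriter*, each entry $P_{x,t}(u,v)$ is computed from $x$ by a $\mathcal C$ circuit, within a factor $e^{\pm1/n}$, as an $O(\log n)$-bit floating-point number. These circuits share one depth bound and one polynomial size bound. Throughout the paper we assume:

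> **(H)** Either $T\le 2^{\operatorname{polylog}n}$, or every nonzero transition probability is at least $2^{-\operatorname{polylog}n}$.

The second option holds for a sampler with $O(\log n)$-bit token probabilities, and it leaves $T$ unrestricted.

Let $d(P,P')=\max_{u,v}|\ln(P(u,v)/P'(u,v))|$. Common zeros are ignored, and $d=\infty$ if the supports differ. The *clock variation* is

$$\Lambda=\sum_{t<T}\min\{1,d_t\},\qquad d_t=\max_x d(P_{x,t},P_{x,t+1}).$$

A decoder that does not depend on time has $\Lambda=0$. A decoder that changes its rule $J$ times has $\Lambda\le J$. Softmax sampling from logits that are $L$-Lipschitz in $t/T$ has $\Lambda\le 2WL$.

Absolute values and inequalities of matrices are entrywise. We write $\|\cdot\|$ for the maximum norm on vectors and the maximum absolute row sum on matrices.

### 2.2 Circuit Complexity

All circuits are non-uniform. Constant-depth transformers of polynomial width compute exactly $\mathsf{AC}^0$ at constant precision and $\mathsf{TC}^0$ at logarithmic fixed-point precision (Li et al., 2024). We use three further facts.

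**(F1)** For every $\kappa>0$, a logspace function of $s$ bits has constant-depth AND/OR circuits of size $2^{O(s^\kappa)}$ (Nepomnjaščiĭ, 1970; Allender et al., 2008). In particular, sums, products and quotients involving $\operatorname{polylog}n$ bits in total are in $\mathsf{AC}^0$.

**(F2)** For every $c$, constant-depth AND/OR circuits of size $\operatorname{poly}(M)$ count the ones among $M$ bits within a factor $1\pm(\log M)^{-c}$. Bounded-error randomized $\mathsf{AC}^0$ and $\mathsf{TC}^0$ circuits can be made deterministic (Stockmeyer, 1983; Ajtai and Ben-Or, 1984).

**(F3)** Every $g\in\mathsf{AC}^0$ satisfies $\sum_i\Pr_x[g(x)\ne g(x^{\oplus i})]\le\operatorname{polylog}n$, where $x$ is uniform and $x^{\oplus i}$ is $x$ with bit $i$ flipped (Boppana, 1997).

Suppose a transformer redraws its workspace tokens independently by argmax, softmax or top-$k$ sampling. Each token probability is then a table lookup on $O(\log n)$ bits of logits. By (F1), the model is a $\mathcal C$-rewriter for the class given by its precision.

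## 3 Workspace-Clock Trade-off

### 3.1 Slow Clocks Can Be Frozen.

Small relative changes to a Markov chain have little effect on its stationary law (O'Cinneide, 1993) or on discounted values (Solan, 2003). Saloff-Coste and Zúñiga (2009) study stability and merging for time-inhomogeneous chains. We need the law at one exact time, under time-varying changes, for a chain that may be periodic or reducible. The direct estimate loses a factor $T$. The following theorem replaces it by $O(N^9\log 2T)$.

**Theorem 3.1.** *There is an absolute constant $c\ge1$ such that the following holds with $\Gamma=cN^9\log_2(2T)$. Let $P$ and $P_t,P'_t$ for $1\le t\le T$ be $N\times N$ stochastic matrices with*

$$|P_t-P|\le \frac{P}{4\Gamma},\qquad |P'_t-P|\le \frac{P}{4\Gamma},\qquad |P_t-P'_t|\le\delta P .$$

*Then $\|P_1\cdots P_T-P'_1\cdots P'_T\|\le4\Gamma\delta$.*

A factor $\Omega(N)$ is necessary for large $T$, as a slightly biased gambler's ruin shows.

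Theorem 3.1 lets us replace a slow clock by one that changes only a few times. We will reduce each remaining matrix power to absorption probabilities. An *absorbing graph* is a weighted directed graph without loops, with a start vertex and a set of terminals, such that every vertex can reach a terminal. Its walk chooses outgoing edges in proportion to their weights and stops at a terminal.

**Theorem 3.2.** *Fix $\kappa\in(0,1)$. Consider absorbing graphs on at most $s$ vertices whose nonzero weights lie in $[2^{-s},2^s]$ and are given as $O(\log s)$-bit floating-point numbers. Constant-depth AND/OR circuits of size $2^{O(s^\kappa)}$ compute the probability of stopping at each terminal, with additive error at most $1/s$.*

The walk may take exponentially long in $s$, so it cannot simply be simulated using (F1).

### 3.2 Small Workspaces Need a Clock.

**Theorem 3.3.** *Suppose that a $\mathcal C$-rewriter satisfies (H) and $W+\log(1+\Lambda)=O(\log\log n)$. For every constant $c$, the law of its final state can be computed in $\mathcal C$ within total variation distance $(\log n)^{-c}$. In particular, any function it computes lies in $\mathcal C$.*

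Thus, unless $\mathsf{NC}^1=\mathsf{TC}^0$, Theorem 3.6 of Zhou et al. fails for decoders that do not depend on time. It also fails for softmax sampling from logits that are polylogarithmically Lipschitz in time.

For $\mathsf{AC}^0$ steps we obtain a stronger and unconditional bound. This case includes the construction of Zhou et al., in which each step reads one prompt bit.

**Theorem 3.4.** *Every $\mathsf{AC}^0$-rewriter that satisfies (H) and computes parity has*

$$(1+\Lambda)\,N^{22}\ge n/\operatorname{polylog}n .$$

*If $\Lambda=0$ and the tokens are drawn independently from $\mathsf{AC}^0$-computable logits of $O(\log n)$ bits, then $N\ge n/\operatorname{polylog}n$.*

### 3.3 The Threshold Is Exact.

**Theorem 3.5.** *Given budgets $W$ and $\Lambda$, a deterministic $\mathsf{AC}^0$-rewriter computes the parity of the first $\min\{n,\lfloor N/2\rfloor\lfloor1+\Lambda\rfloor\}$ bits in $O(n)$ steps. For every $f\in\mathsf{NC}^1$ there is a constant $c_f$ such that a deterministic $\mathsf{AC}^0$-rewriter computes $f$ in polynomially many steps whenever $N\ge5$ and $N(1+\Lambda)\ge n^{c_f}$.*

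By (F3) and Theorem 3.3, $\mathsf{AC}^0$-rewriters with given budgets stay in $\mathsf{AC}^0$ **if and only if** $W+\log(1+\Lambda)=O(\log\log n)$. Theorem 3.4 is also tight up to polylogarithmic factors at both ends: when $W=O(\log\log n)$, and when $\Lambda=0$ with independent token sampling.

The clock has to be measured by ratios of probabilities rather than differences. Take a width-five program of length $\ell$ and add a flag, initially zero. In phase $j$, if the flag differs from $j\bmod2$, then with probability $\varepsilon$ execute instruction $j$ and flip the flag. Phases of $\lceil\varepsilon^{-1}\ln(3\ell)\rceil$ steps run the program correctly with probability at least $2/3$. Yet $\sum_t\|P_{x,t+1}-P_{x,t}\|\le2\varepsilon\ell$, which can be any inverse polynomial.

## 4 Application: Lookahead Editing

LED decodes blocks of $B$ tokens from left to right (Zhou et al., 2026, Algorithm 2). Each round has an initial proposal step, $K$ identical lookahead steps, and a commit step. In every step, the network output becomes the new proposal.

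We allow output tokens to be drawn independently as in Section 2.2. We assume that the sampler selects positions by an $\mathsf{AC}^0$ rule on the current block, the logits and the drawn tokens, such as a confidence threshold. We also assume that it commits at least one token per round.

**Theorem 4.1.** *Consider LED with $O(\log n)$ generated tokens, under (H).*

1. *If the network is in $\mathcal C$ and $B=O(\log\log n)$, then every function computed with bounded error lies in $\mathcal C$.*
2. *If $B=O(\log n)$ is not $O(\log\log n)$, then some $\mathsf{AC}^0$ network with greedy decoding, one block and $K\le n$ computes a function outside $\mathsf{AC}^0$.*

At constant block size, LED therefore obeys the same $\mathsf{TC}^0$ bound as the MDM it extends. With finite-precision sampling this holds for every $K$.

Larger blocks give a real separation. For $B\le\log n/\log\log n$, a greedy MDM that commits at least one token per step has at most $(|\mathcal V|B)^B=\operatorname{poly}(n)$ trajectories per block. Enumerating them for every prefix keeps it in $\mathsf{AC}^0$ when its network is. Hence, for $\mathsf{AC}^0$ networks and $\omega(\log\log n)\le B\le\log n/\log\log n$, LED computes functions that such an MDM cannot.

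## 5 Conclusion

The power of constant-workspace rewriting depends on its time input. Under (H), a slow clock and $O(\log\log n)$ rewritable tokens stay in the circuit class of one forward pass. For $\mathsf{AC}^0$ steps this is the exact limit.

Two gaps remain. We have not determined the optimal exponent of $N$ in Theorem 3.4, which lies between $1$ and $22$. For $\mathsf{TC}^0$ steps we prove the collapse but not its sharpness, which would require new threshold circuit lower bounds. All our results are asymptotic and do not contradict the measured gains of LED.

## References

- M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. STOC, 1984.
- E. Allender, L. Hellerstein, P. McCabe, T. Pitassi and M. Saks. Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM J. Comput.*, 2008.
- S. Asmussen, F. Avram and M. Usábel. Erlangian approximations for finite-horizon ruin probabilities. *ASTIN Bull.*, 2002.
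- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- K. Bogdan and T. Jakubowski. Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. *Comm. Math. Phys.*, 2007.
- R. Boppana. The average sensitivity of bounded-depth circuits. *Inf. Process. Lett.*, 1997.
- M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.
- N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR*, 1946.
- H. Jiang, N. Haghtalab and L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2026.
- F. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR*, 1951.
- Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.
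- Y. Liu. Perfect diffusion is TC⁰ – Bad diffusion is Turing-complete. arXiv:2507.12469, 2025.
- C. Mereghetti and B. Palano. Threshold circuits for iterated matrix product and powering. *RAIRO Theor. Inform. Appl.*, 2000.
- H. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
- V. Nepomnjaščiĭ. Rudimentary predicates and Turing calculations. *Soviet Math. Dokl.*, 1970.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- L. Saloff-Coste and J. Zúñiga. Merging for time inhomogeneous finite Markov chains, Part I. *Electron. J. Probab.*, 2009.
- E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
- L. Stockmeyer. The complexity of approximate counting. STOC, 1983.
- J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.*, 1991.
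- D. Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.
- C. Yang, C. Zhou, D. Wipf and Z. Li. On powerful ways to generate: Autoregression, diffusion, and beyond. arXiv:2510.06190, 2025.
- J. Zhang, C. Liang, H. Jiang, B. Yuan and J. Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.
- Y. Zhou, Z. Yang, Y. Song, Z. Cai, H. Yu, W. Ma, H. Zhou and J. Kwok. LED: Improving masked diffusion language models by lookahead editing. arXiv:2610.23122, 2026.

# Appendix

## A Proof of Theorem 3.1

Let $\Omega$ be the set of roots of unity of order at most $4N$. Then $|\Omega|\le16N^2$, and distinct elements are at least $1/(4N^2)$ apart. Put $A=40N^{3/2}$.

### A.1 A resolvent bound

We use the invariant polygons of Dmitriev and Dynkin (1946) and Karpelevich (1951), together with the Fejér kernel argument for power sums (see Montgomery, 1994).

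**Lemma A.1.** *Let $P'$ be a nonnegative square matrix of dimension at most $N$ with row sums at most one. For $|\zeta|=1$ and every complex vector $f$,*

$$\|(\zeta-P')f\|\ge A^{-1}\operatorname{dist}(\zeta,\Omega)\,\|f\|.$$

*Proof.* Let $\|f\|=1$, $\zeta=e^{i\alpha}$ and $\varepsilon=\|(\zeta-P')f\|$. Let $\Pi$ be the convex hull of $0$ and the entries of $f$. Its support function is $h(\theta)=\max_{y\in\Pi}\operatorname{Re}(e^{-i\theta}y)$.

Every entry of $P'f$ lies in $\Pi$, so $h(\theta)+\varepsilon-h(\theta-\alpha)\ge0$. This function has mean $\varepsilon$, so all its Fourier coefficients have modulus at most $\varepsilon$. Hence

$$|\zeta^k-1|\,|\hat h(k)|\le\varepsilon\qquad(k\ge1).$$

As a distribution, $h+h''=\sum_j\ell_j\delta_{\theta_j}$, where $\ell_j$ and $\theta_j$ are the edge lengths and outer normal angles of $\Pi$. A segment counts as two edges. There are at most $N+1\le2N$ edges, of total length at least $2$. Put

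$$\sigma_k=\frac1{2\pi}\sum_j\ell_je^{-ik\theta_j}=(1-k^2)\hat h(k),$$

so that $\sigma_0\ge1/\pi$. The Fejér kernel of order $4N$ is nonnegative and equals $4N$ at zero. Therefore

$$\sum_{|k|<4N}\Big(1-\frac{|k|}{4N}\Big)|\sigma_k|^2\ge4N\sum_j\Big(\frac{\ell_j}{2\pi}\Big)^2\ge2\sigma_0^2 .$$

Some $1\le k<4N$ thus has $|\sigma_k|\ge1/(\pi\sqrt{4N})$. For this $k$ we get $|\zeta^k-1|\le\pi k^2\sqrt{4N}\,\varepsilon$. Finally,

$$\operatorname{dist}(\zeta,\Omega)\le\frac{\pi}{2k}|\zeta^k-1|\le\frac{\pi^2}{2}(4N)^{3/2}\varepsilon\le A\varepsilon.\qquad\square$$

### A.2 A contour

For $\zeta=e^{i\theta}$, let $\omega$ be a nearest point of $\Omega$. Define the following functions of $\theta$:

$$a=\frac{|\zeta-\omega|}{4A},\qquad \eta=\max\{a,1/T\},\qquad\lambda=\frac1{1+\eta},\qquad z=\zeta\,(1+3/T-a).$$

These definitions give

$$|z-\omega|\le(4A+3)\eta,\qquad |z|^s\le e^4\lambda^s\ \ (0\le s\le T),\qquad |dz/d\theta|\le5 .$$

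Integrating $\min\{T,4A/|\zeta-\omega|\}$ for each $\omega\in\Omega$ gives

$$\int_0^{2\pi}\frac{d\theta}{\eta}=O(N^2A\log 2T).\tag{1}$$

The curve $z(\theta)$ encloses the spectrum of $P$. Indeed, a point $r\zeta$ with $r\ge|z|$ either has $r>1$, or lies at distance less than $4a$ from $\zeta$. In the second case Lemma A.1 shows that it is not an eigenvalue.

For every $P'$ as in Lemma A.1,

$$\|(z-(1+\eta)P')^{-1}\|\le1/\eta.\tag{2}$$

If $a\le1/T$, this follows from $|z|\ge1+2\eta$. Otherwise $\eta=a$ and $|z-\zeta|\le2a$, so Lemma A.1 gives $\|(z-(1+\eta)P')f\|\ge(4a-2a-a)\|f\|$.

Put

$$R=(z-P)^{-1},\qquad G=(1+\eta-P)^{-1}=\sum_{j\ge0}\lambda^{j+1}P^j .$$

Taking $P'=\lambda P$ in (2) gives $\|R\|\le1/\eta$. We also need the entrywise bound

$$|R|\le5A\,G.\tag{3}$$

To prove it, fix a column $v$ and let $h=Ge_v$. Then $Ph\le(1+\eta)h$. Hence vectors supported on $U=\{h>0\}$ form a $P$-invariant subspace, and

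$$P'(u,w)=\frac{P(u,w)h(w)}{(1+\eta)h(u)}\qquad(u,w\in U)$$

has row sums at most one. On this subspace, $P$ is conjugate to $(1+\eta)P'$ by $\operatorname{diag}(h)$. So (2) shows that $|g|\le h$ implies $|Rg|\le h/\eta$.

Take $g=((1+\eta)\omega-P)^{-1}e_v$. Its Neumann series gives $|g|\le h$. The resolvent identity $Re_v=g+((1+\eta)\omega-z)Rg$ now gives $|Re_v|\le(4A+5)h$, which proves (3).

### A.3 One perturbation

For each $\theta$ define

$$D(u,v)=\sum_wP(u,w)\,|R(w,v)-\omega R(u,v)| .$$

Let $E$ be a complex matrix with zero row sums and $|E|\le\beta P$. Then $|ER|\le\beta D$. Cauchy's formula for $P^s$ yields

$$|EP^s|\le\beta Q_s\quad(0\le s\le T),\qquad\text{where }Q_s=\frac{5e^4}{2\pi}\int_0^{2\pi}\lambda^sD\,d\theta.\tag{4}$$

We bound $D$ by a convex potential, in the spirit of Tanaka's formula and the weight lemma of Braverman et al. (2014). Fix $\theta$ and a column $r=Re_v$. Let $k\le4N$ be the order of $\omega$, and define

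$$\Psi(y)=\sum_{u'}\sum_{j=0}^{k-1}\big(|y-\omega^jr(u')|-|r(u')|\big).$$

Then $\Psi(\omega y)=\Psi(y)$ and $|\Psi(y)|\le4N^2|y|$.

Consider $\mathbb E[\Psi(r(w))]-\Psi(\omega r(u))$ with $w\sim P(u,\cdot)$. The summand centered at $\omega r(u)$ contributes $D(u,v)$. By Jensen's inequality, each other summand contributes at least $-|(Pr)(u)-\omega r(u)|$. Set $\Phi(u,v)=\Psi(r(u))$ column by column. Since $PR-\omega R=(z-\omega)R-I$, inequality (3) gives

$$D\le(P-I)\Phi+4N^2(I+25A^2\eta G),\qquad|\Phi|\le20N^2A\,G.\tag{5}$$

From now on let $P^j=0$ for $j<0$. Say that a sequence $(B_t)_{t\ge1}$ of nonnegative matrices has *mass at most $m$* if

$$B_t\le\sum_{j\in\mathbb Z}\gamma(j)P^{t+j}\quad\text{for all }t\ge1$$

for some $\gamma\ge0$ with $\sum_j\gamma(j)\le m$. We use three observations.

- Multiplying a sequence on the right by $G$ multiplies its mass by at most $1/\eta$.
- The sequence $S_t=\sum_{s\ge0}\lambda^sP^{t-1-s}$ has mass at most $1/(1-\lambda)\le2/\eta$.
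- The sequence $\lambda^tG\le\sum_j\lambda^{|j-t|}P^j$ has mass at most $4/\eta$.

A direct calculation gives $S_t(P-I)=P^t-(1-\lambda)S_t-\lambda^tI$. By (5),

$$S_tD\le20N^2A\big(P^t+(1-\lambda)S_t+\lambda^tI\big)G+4N^2S_t(I+25A^2\eta G).$$

So $(S_tD)_t$ has mass $O(N^2A^2/\eta)$. Integrating over $\theta$ with (1) gives mass $O(N^4A^3\log2T)$, which is at most $\Gamma$ for a suitable $c$. Thus there is $\gamma\ge0$ with $\sum_j\gamma(j)\le\Gamma$ and

$$\sum_{s\ge0}P^{t-1-s}Q_s\le\sum_j\gamma(j)P^{t+j}\qquad(t\in\mathbb Z).\tag{6}$$

For $t\le0$ this holds because the left side vanishes.

### A.4 All perturbations

Inequality (6) plays the role of the "3P" inequality in perturbation series for heat kernels (Bogdan and Jakubowski, 2007). Let $E_1,\dots,E_T$ be complex matrices with zero row sums and $|E_t|\le\beta P$. Let $U_k(t)$ collect the terms of $(P+E_1)\cdots(P+E_t)$ with exactly $k$ factors $E_i$. Splitting at the last such factor gives

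$$U_0(t)=P^t,\qquad U_k(t)=\sum_{s=0}^{t-1}U_{k-1}(t-1-s)\,E_{t-s}P^s .$$

By (4), (6) and induction, $|U_k(t)|\le\beta^k\sum_j\gamma^{*k}(j)P^{t+j}$, where $*$ denotes convolution. Hence $\|U_k(T)\|\le(\beta\Gamma)^k$. For $\beta=1/(2\Gamma)$, the whole product is therefore within distance $1$ of $P^T$.

We may assume $\delta>0$. Consider the matrix polynomial $F(\xi)=\prod_t\big(P_t+\xi(P'_t-P_t)\big)$. The bound just proved gives $\|F(\xi)-P^T\|\le1$ for every complex $\xi$ within distance $1/(4\Gamma\delta)$ of $[0,1]$. Cauchy's estimate gives $\|F'(\xi)\|\le4\Gamma\delta$ on $[0,1]$. Integrating from $0$ to $1$ proves the theorem. $\square$

## B Proof of Theorem 3.2

We may assume that $s$ is large. A *forest* chooses one outgoing edge at each nonterminal and contains no cycle. Draw a forest with probability proportional to the product of its weights. Wilson (1996) shows that its path from any vertex has the law of the loop-erased walk from that vertex. Parallel edges are allowed. This has two consequences.

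1. Absorption probabilities are ratios of sums of forest weights. With $m$ nonterminals, changing the weights by factors $e^{\pm\delta}$ changes these probabilities by factors at most $e^{\pm2m\delta}$.
2. The forest edge at $u$ has the law of the edge by which the walk from $u$ leaves $u$ for the last time.

**One round.** We contract the graph to a random vertex sample, as Ullman and Yannakakis (1991) do for reachability. Put $p=s^{-\kappa/4}$ and $k=\lceil5p^{-1}\ln s\rceil$. Let $S$ contain the start, all terminals, and each other vertex independently with probability $p$.

An excursion from a nonterminal $u\in S$ runs until the next visit to $S$. Call it *short* if it visits at most $k$ distinct vertices outside $S$, and *long* otherwise. For each $v\in S\setminus\{u\}$, create a short and a long edge from $u$ to $v$, weighted by the corresponding excursion probabilities. This graph on $S$ has the same absorption probabilities as the original graph.

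By consequence 2, the forest edge at $u$ is distributed as the excursion following the last visit to $u$ by the original walk from $u$. That walk and its last visit do not depend on $S$. For the excursion to be long, the next $k$ distinct vertices must all avoid $S$. So the probability, over $S$ and the forest, that some forest edge is long is at most $s(1-p)^k\le s^{-4}$.

By Markov's inequality, with probability at least $1-s^{-2}$ over $S$, the forest is entirely short with probability at least $1-s^{-2}$. Deleting the long edges conditions the forest on this event. For such $S$, the remaining graph is absorbing, and its absorption probabilities change by at most $s^{-2}$.

**Computing the short weights.** Classify a short excursion from $u$ to $v$ by its distinct interior vertices $v_1,\dots,v_j$, listed in order of first visit. Set $v_{j+1}=v$. The probability of this class is

$$\Pr[u\to v_1]\prod_{i=1}^j\Pr\big[\text{the walk from }v_i\text{ first leaves }\{v_1,\dots,v_i\}\text{ at }v_{i+1}\big].$$

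Each factor is an absorption probability in a graph with at most $k$ nonterminals and two terminals. The weights of that graph are sums of current weights. By consequence 1, the product is determined within relative error $s^{-4}$ by $O(k^3)$ floating-point numbers of $O(\log s)$ bits. A lookup table of size $2^{O(k^3\log s)}\le2^{O(s^\kappa)}$ evaluates it.

All required sums have at most $s^{k+1}$ nonnegative terms. To evaluate one, find the largest exponent, rescale and round the terms to integers at most $s^{k+O(1)}$, write them in unary, and apply (F2). This achieves any fixed inverse-polynomial relative error in constant depth and size $2^{O(s^\kappa)}$.

We thus obtain all short weights within relative error $O(s^{-4})$. By consequence 1, this changes the absorption probabilities by $O(s^{-3})$.

**Iteration.** Perform $\lceil12/\kappa\rceil$ independent rounds. Nonzero weights remain within $2^{\pm\operatorname{poly}(s)}$, so $O(\log s)$ exponent bits suffice. Except with probability $O(s^{-2})$, every round succeeds and only the start and the terminals survive. The answer is then a ratio of sums of weights, with total error $O(s^{-2})$.

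The input has $\operatorname{poly}(s)$ bits. By a Chernoff bound and a union bound, some fixed choice of $\operatorname{poly}(s)$ trials has an accurate median on every valid input. We compute that median using (F1). $\square$

## C Proof of Theorem 3.3

Steps 1 and 2 apply to any rewriter with $\Lambda\le n$ and are reused in Appendix D. We suppress $x$ from the notation.

For $0<\delta<1$, a greedy scan splits time into at most $1+\Lambda/\delta$ intervals, in each of which the internal $d_t$ sum to at most $\delta$. These intervals do not depend on $x$.

**Step 1: shortening the run.** We arrange that $\log 2T\le N^2\operatorname{polylog}n$. Only the second case of (H) needs an argument. Let $\pi_0=2^{-\operatorname{polylog}n}$ be a lower bound on the nonzero entries, and put

$$T_0=N^2\lceil2\pi_0^{-2N^2}\ln n\rceil.$$

Take the partition for $\delta=1/2$. The matrices in one interval have a common support. From each interval of length at least $2T_0+N!$, delete a middle segment whose length is a multiple of $N!$. Leave at least $T_0$ steps on each side, and fewer than $2T_0+N!$ steps in total.

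Couple the original and shortened chains identically up to the deleted segment. In any $N$ steps, a chain reaches a closed communicating class with probability at least $\pi_0^N$. So it has reached one by then, except with probability $n^{-2}$. The deleted segment preserves this class and the cyclic subclass, because the period divides $N!$.

After the segment, run the chains independently until they meet. Two states in one cyclic subclass can reach a common state by paths of equal length. A shortest such pair of paths has length at most $N^2$. Each stretch of $N^2$ steps therefore succeeds with probability at least $\pi_0^{2N^2}$, and the chains fail to meet with probability at most $n^{-2}$.

Summed over all intervals, the final law changes by $O(1/n)$. By the triangle inequality for $d$, the clock variation does not increase. The new $T$ satisfies the required bound, so Theorem 3.1 applies with $\Gamma\le N^{11}\operatorname{polylog}n$.

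**Step 2: freezing the clock.** Suppose $n\ge32\Gamma$, and put $\delta_0=1/(16\Gamma)$. Split time into $J\le1+16\Gamma\Lambda$ *phases* of internal variation at most $\delta_0$. Let $M_I$ be the product of the matrices in phase $I$.

For $k\ge0$, split $I$ into at most $1+2^k$ intervals of internal variation at most $2^{-k}\delta_0$. On each interval, replace every matrix by the row-normalized floating-point approximation of the first one. Write $P'_t$ for the replacements and $M_{I,k}$ for their product.

Let $P$ be the first true matrix of the phase. Then $d(P_t,P)\le\delta_0$, $d(P'_t,P)\le2\delta_0$ and $d(P_t,P'_t)\le2^{-k}\delta_0+2/n$. Theorem 3.1 applies with $\delta=2(2^{-k}\delta_0+2/n)$ and gives

$$\|M_I-M_{I,k}\|\le2^{-k-1}+16\Gamma/n.\tag{7}$$

The matrix $M_{I,k}$ is determined by $O(2^kN^2\log n)$ bits, each computable from $x$ in $\mathcal C$.

**Step 3: randomizing the horizon.** We express a power $P^\ell$ of a stochastic matrix through absorption probabilities. We use Erlang horizons (Asmussen et al., 2002), with a correction for periodicity.

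Given $\varepsilon\in(0,1)$, we will choose an integer $M=\operatorname{poly}(N,\log2\ell,1/\varepsilon)$. If $\ell<48N^2M$, the entries of $P^\ell$ are already absorption probabilities in a layered graph of polynomial size.

Otherwise, let $\tau$ be a sum of $M$ independent geometric variables on $\{1,2,\dots\}$ with success probability $M/\ell$. Then

$$\mathbb E\tau=\ell,\qquad\operatorname{Var}\tau\le\ell^2/M,\qquad\mathbb E\,y^\tau=\Big(1+\frac\ell M(y^{-1}-1)\Big)^{-M}.$$

For $M\ge12$ the last series converges on $|y|\le(1+3/\ell)^2$, and $\mathbb E(1+3/\ell)^{2\tau}\le(1-6/M)^{-M}=O(1)$. We claim that

$$\Big\|P^\ell-\sum_{\nu\in\Omega}\mathbb E\big[\nu^{\ell-\tau}P^\tau\big]\Big\|\le\varepsilon.\tag{8}$$

Put $\psi(z)=\sum_{\nu\in\Omega}\nu^\ell\,\mathbb E(z/\nu)^\tau$, and use the contour of Section A.2 with $T=\ell$. Take $L\ge1$, $b=(4A+3)(L+3)$ and $M\ge b$. There are two cases.

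*Case $a\ge(L+3)/\ell$.* Here $|z|\le1-L/\ell$. Both $|z|^\ell$ and $\mathbb E|z|^\tau\le(1+L/M)^{-M}$ are at most $1/L$. Thus $|\psi(z)-z^\ell|=O(N^2/L)$.

*Case $a<(L+3)/\ell$.* For the nearest root $\omega$, the number $y=z/\omega$ satisfies $|y-1|\le b/\ell$. Therefore

$$|y^\tau-y^\ell|\le\frac b\ell\,|\tau-\ell|\,(1+3/\ell)^{\max(\tau,\ell)}.$$

By Cauchy–Schwarz, the expectation is $O(b/\sqrt M)$. Every other $\nu\in\Omega$ has $|z-\nu|\ge1/(8N^2)$, and hence $|\nu/z-1|\ge1/(16N^2)$. Since $\ell\ge48N^2M$, the generating function gives $|\mathbb E(z/\nu)^\tau|\le2^{-M}$.

On the whole contour, then,

$$|\psi(z)-z^\ell|=O\big(N^2/L+b/\sqrt M+N^22^{-M}\big).$$

By (1), $\oint\|R\|\,|dz|=O(N^2A\log2\ell)$. Choosing first $L$ and then $M$ polynomially large proves (8).

If $\nu$ has order $q$, the $(u,v)$ entry of its term in (8) is

$$\sum_{j=0}^{q-1}\nu^{\ell-j}\,\Pr_u[X_\tau=v,\ \tau\equiv j\bmod q],$$

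where $X$ is the chain with matrix $P$, independent of $\tau$. These are absorption probabilities in a graph with $O(N^2M)$ vertices. A vertex records the state, the time modulo $q$, and the number of completed geometric stages. Loops are deleted, which does not affect absorption.

**Step 4: the circuit.** Now $N$, $\Lambda$ and $\Gamma$ are polylogarithmic. Fix an inverse-polylogarithmic error $\varepsilon$. By (7), with $2^k$ of order $J/\varepsilon$, the full transition matrix is within $O(\varepsilon)$ of a product of polylogarithmically many matrix powers. The bases are computable in $\mathcal C$, and the exponents do not depend on $x$.

In each base, delete entries below $\varepsilon/(NT)$ and renormalize. This changes the full product by $O(\varepsilon)$ and leaves nonzero entries of size at least $2^{-\operatorname{polylog}n}$.

By Step 3, each entry of each power is approximated by a fixed linear combination of polylogarithmically many absorption probabilities, with coefficients of modulus one. Apply Theorem 3.2 with $s=(\log n)^{c'}$ for a large constant $c'$, and with $\kappa=1/c'$. Rounding the weights is harmless by consequence 1 of Appendix B. Together with (F1), this computes all the powers to any inverse-polylogarithmic accuracy, in constant depth and polynomial size.

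Take real parts, clip negative entries and normalize the rows. The entries of the product of the resulting stochastic matrices are absorption probabilities in a layered graph. One more application of Theorem 3.2 computes them. Comparing the acceptance probability with $1/2$ gives the last assertion. $\square$

## D Proof of Theorem 3.4

We may assume $\Lambda\le n$. Apply Step 1 of Appendix C, and let $J$ be the number of phases in Step 2. We have

$$\Gamma J\le16\Gamma^2(1+\Lambda)\le(1+\Lambda)N^{22}\operatorname{polylog}n .$$

So we are done unless $\Gamma J\le n/2000$, which we now assume.

Let $k^*$ be the largest integer with $2^{-k^*}\ge32\Gamma/n$. By (7), $\|M_I-M_{I,k}\|\le2^{-k}$ for $0\le k\le k^*$. Replacing every $M_I$ by $M_{I,k^*}$ changes the acceptance probability by at most $64\Gamma J/n\le0.032$. Call the resulting probability $\tilde p(x)$. Since the rewriter computes parity, for large $n$ we have

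$$|\tilde p(x)-\tilde p(x^{\oplus i})|\ge1/4\qquad\text{for all }x\text{ and }i.$$

Put $\Delta_{I,k}=M_{I,k}-M_{I,k-1}$, with $M_{I,-1}=0$. Then $\|\Delta_{I,k}\|\le3\cdot2^{-k}$. Moreover, $\Delta_{I,k}$ is a function of $O(2^kN^2\log n)$ bits that are computable in $\mathsf{AC}^0$. By (F3),

$$\sum_i\mathbb E_x\|\Delta_{I,k}(x)-\Delta_{I,k}(x^{\oplus i})\|\le N^2\operatorname{polylog}n .$$

The distance between two products of stochastic matrices is at most the sum of the distances between their factors. Summing over $I$ and $k$ gives

$$n/4\le J(k^*+1)N^2\operatorname{polylog}n\le(1+\Lambda)N^{13}\operatorname{polylog}n,$$

which proves the first assertion.

Under the hypotheses of the second assertion, the acceptance probability is a function of the logits at the $N$ states. These consist of $O(NW\log n)$ bits computable in $\mathsf{AC}^0$. Every flip of an input bit must change one of them. By (F3), $n\le N\operatorname{polylog}n$. $\square$

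## E Proof of Theorem 3.5

Consider a program of width $w\le N$ and length $\ell$, in which each instruction updates a value in $\{1,\dots,w\}$ after reading one specified input bit. Put $q=\min\{\ell,\lfloor N/w\rfloor\}$. Pad the program with identity instructions so that $q$ divides its length.

Store the value and a counter $i\in\{0,\dots,q-1\}$ in the workspace. Divide time into phases of $q$ steps. In phase $j=0,1,\dots$, the transition applies instruction $jq+i+1$ and increments $i$ modulo $q$.

Each transition entry depends on at most one input bit. The matrix changes only between phases, so the clock variation is at most $\lceil\ell/q\rceil-1$. The program therefore fits the budgets whenever $\ell\le\lfloor N/w\rfloor\lfloor1+\Lambda\rfloor$, and it runs in at most $2\ell$ steps.

The parity of $\ell$ bits has such a program with $w=2$. By Barrington's theorem, every function in $\mathsf{NC}^1$ has one with $w=5$ and polynomial length. $\square$

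## F Proof of Theorem 4.1

**Part 1.** Fix the blocks already committed. Decoding the next block is a rewriter on $O(B)$ tokens, which hold the masked block, the proposal and their temporary copies. Each transition probability is a sum of $|\mathcal V|^{O(B)}=\operatorname{polylog}n$ products of token probabilities. By (F1), it is computable in $\mathcal C$.

There are at most $B$ rounds. The transition rule changes at most three times per round, whatever $K$ is. Thus $\Lambda\le3B$, and Theorem 3.3 computes the law of the next block within total variation distance $(\log n)^{-2}$.

Do this in parallel for all $\operatorname{poly}(n)$ possible prefixes. Using random bits and (F1), draw a next block for each prefix, with a further error of at most $(\log n)^{-2}$. Exactly one of the $\operatorname{poly}(n)$ complete transcripts agrees with the draws at all its prefixes. An OR of ANDs finds its answer, as in the enumeration argument of Li et al. (2024).

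The law of this transcript is within $O(1/\log n)$ of the law generated by LED. The circuit therefore has bounded error, and (F2) makes it deterministic.

**Part 2.** Put $q=\min\{n,2^{B-1}-1\}$. Let the proposal encode a counter $i\le q$ and a bit $b$, and read the fully masked proposal as $(0,0)$. The network ignores the masked branches. It outputs $(i+1,b\oplus x_{i+1})$ if $i<q$, and $(q,b)$ otherwise. This is an $\mathsf{AC}^0$ function of the prompt and the proposal.

With $K=q$, the proposal reaches the fixed point $(q,x_1\oplus\dots\oplus x_q)$ before the first commitment. It is carried into later rounds, so the completed block contains this parity. Since $B$ is not $O(\log\log n)$, the number $q$ is not bounded by any power of $\log n$. By (F3), the function is outside $\mathsf{AC}^0$. $\square$
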